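# Receptor Competition at a Homogenized Saturating Receiver: The Clipped Binomial Distribution Is the Exact Worst Case in One-Dimensional Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a saturating receiver, molecules compete for finitely many receptors, so their binding events are dependent. The binomial and hypergeometric models used for the received signal are approximations without guarantees. We determine exactly how noisy this signal can be. We consider $N$ molecules that are released at prescribed times into a one-dimensional channel, are degraded at a rate that does not increase towards the receiver, and bind reversibly to one homogenized pool of $C^*$ receptors. We prove that, at every time, the distribution function of the number of bound receptors crosses that of *every* binomial distribution with $N$ trials at most once. If rates may vary in time and the binding rate may be any nonincreasing function of the occupancy, this property characterizes the attainable distributions up to limits. It follows that, for a given mean, the worst case in convex order is a binomial variable clipped at $C^*$. The Brownian synapse model with constant rates approaches this worst case when binding is diffusion-limited and nearly irreversible. Its variance can then exceed the hypergeometric prediction by a factor of order $\sqrt{C^*}$. For voxel channels of arbitrary shape, with detailed balance and all receptors in one voxel, we prove the corresponding Poisson bounds.

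## I. Introduction

In diffusive molecular communication (DMC), a transmitter releases molecules and a receiver infers the message from the number $I(t)$ of its receptors that are bound at time $t$. The chemical synapse is the standard natural example. Since a receptor holds one molecule at a time, the receiver saturates and the binding events are dependent. Error probabilities are determined by the tails of $I(t)$, so this dependence matters for system design.

Most signal models neglect it. Let $N$ be the number of molecules, $C^*$ the number of receptors, and $i$ the mean signal. Independence of the molecules gives the binomial model $\mathcal B(N,i/N)$ [4]. Independence of the receptors gives $\mathcal B(C^*,i/C^*)$ [5], which remains in use [6], [7].

Lotter, Schäfer, Zeitler, and Schober [1] sought a distribution, determined by $N$, $C^*$, and $i$, that accounts for competition. From a steady-state approximation they obtained a hypergeometric model for signals without inter-symbol interference (ISI). They also argued that competition causes negative dependence, so that binomial models tend to overestimate the noise. Later work [2], [3] solves a master equation without spatial structure numerically. Its truncation error analysis [2, Appendix] rests on binomial tail comparisons that are supported by the same intuition. To our knowledge, no such tail comparison has been proved for the spatial, time-dependent system.

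The classical comparison theorems do not settle the question. Hoeffding's theorem [8] concerns independent trials. Binomial comparisons extend to ultra-log-concave distributions [9], which arise for example in symmetric exclusion processes [10]. However, we shall see that $I(t)$ need not even be log-concave. Negative association and related properties give bounds in convex order [11], [12], but these bounds do not see the capacity $C^*$.

In this paper, we obtain the following results for a receiver with one homogenized pool of receptors.

1. For the one-dimensional channels of Section II, with or without ISI, $I(t)$ crosses every binomial distribution $\mathcal B(N,q)$ at most once. For general occupancy-dependent and time-varying rates, there is no other constraint apart from $I(t)\le C^*$ (Theorem 1).
2. For these channels, the noisiest signal with given $N$, $C^*$, and $i$ is a clipped binomial variable. It is approached by the particle model underlying the equations of [1] (Theorem 2). We also obtain sharp bounds on threshold errors (Corollary 1).
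3. Poisson versions of the crossing property and the worst-case bound hold for voxel channels of any shape and dimension that satisfy detailed balance and have one receptor voxel (Theorem 3).
4. For diffusion-limited, nearly irreversible binding, the hypergeometric model and $\mathcal B(C^*,i/C^*)$ can underestimate the variance by an unbounded factor (Proposition 2).

The proof follows a tail probability of the signal together with the $N$ tail probabilities obtained by leaving out one molecule. Competition forces a sign pattern on the jumps of this vector. We show that the surface formed by independent trials is curved favorably in all directions with this sign pattern, which yields a maximum principle.

Carrying derivative-like information along to obtain a sharp inequality is an idea from the proofs of Gaussian isoperimetry by Bobkov [13] and by Bakry and Ledoux [14]. Leave-one-out comparisons go back to Loomis and Whitney [15]. We also use two classical tools: the signature of the Hessian of an elementary symmetric polynomial (see [16], [17]) and monotone coupling [18].

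Section II defines the model, and Section III develops the comparison principle. Section IV contains the main theorems. Section V compares them with existing models, and Section VI concludes. The longer proofs are in the Appendix.

## II. Assumptions and System Model

### A. Assumptions

- **A1)** Solute molecules move and are degraded independently, all with the same rates. Bound molecules are not degraded.
- **A2)** The $C^*\ge1$ receptors form one homogenized pool. The binding rate of a molecule in contact with the pool depends on the other molecules only through the occupancy $I$. It is nonincreasing in $I$ and vanishes for $I\ge C^*$.
- **A3)** Bound molecules dissociate independently and return to the place where they were captured.

A2 is the particle version of the saturation boundary condition of [1].

### B. System Model

*1) Transmit Signal:* We fix an observation time $t>0$. Molecule $j\in\{1,\dots,N\}$ is released at a deterministic time $T_j\in[0,t]$. Thus $N$ counts all molecules released so far, and ISI is included. For random data, the results apply conditionally on the transmitted sequence.

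*2) Channel:* We consider two one-dimensional channels.

In the **Brownian cleft**, molecules start at $0$ and perform reflected Brownian motion on $[0,a]$ with diffusion coefficient $D$. Solute molecules are degraded at rate $\kappa_e\ge0$. Let $\ell$ be the local time of a molecule at $a$, that is, the limit of $\epsilon^{-1}$ times the time it spends in solution in $[a-\epsilon,a]$. The molecule attempts to bind at rate $\kappa_a>0$ per unit of $\ell$, and an attempt succeeds with probability $1-I/C^*$. Bound molecules dissociate at rate $\kappa_d\ge0$. Replacing $I$ by its mean gives the deterministic model of [1], with boundary flux $\kappa_a(1-i/C^*)c(a,t)-\kappa_d i$ for the concentration $c$.

In a **chain channel**, molecule $j$ has a state $\eta_j\in\{0,1,\dots,L+1\}$. States $1,\dots,L$ are compartments, $0$ means degraded, and $L+1$ means bound. Until $T_j$, the molecule is frozen in a prescribed state in $\{0,\dots,L\}$. A molecule placed in state $0$ is simply absent. After release, its transitions at time $s$ are as follows.

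| Transition | Rate | Condition |
|---|---|---|
| $x\to x\pm1$ within $\{1,\dots,L\}$ | $r_x^\pm(s)$ | none |
| $x\to0$ for $1\le x\le L$ | $\mu_x(s)$ | $\mu_1(s)\ge\dots\ge\mu_L(s)$ |
| $L\to L+1$ | $\kappa(I,s)$ | A2 |
| $L+1\to L$ | $\kappa_d(s)$ | none |

All rates are nonnegative, bounded, piecewise continuous, and right-continuous in $s$. Chain channels allow flow, presynaptic reuptake, and concentric shells around a spherical receiver. The master equation of [2], [3] is a chain channel with $L=1$.

*3) Received Signal:* We write $I=I(t)$ and $i=\mathrm E\,I$. Throughout, $i$ is the true mean, not its mean-field approximation. Let $Y_q\sim\mathcal B(N,q)$ and
$$G_{N,k}(q)=\Pr(Y_q\ge k).$$
For $1\le k\le N$, this is an increasing homeomorphism of $[0,1]$.

## III. Comparison With Independent Binding Events

In this section, $N\ge2$ and $k\in\{1,\dots,N-1\}$ are fixed.

### A. Leave-One-Out Profiles

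For binary random variables $M_1,\dots,M_N$ with sum $S$, define
$$\beta=\Pr(S\ge k+1),\qquad b_j=\Pr(S-M_j\ge k). \tag{1}$$
Counting the indices $j$ with $S-M_j\ge k$ gives
$$\textstyle\sum_j b_j=(N-k)\Pr(S\ge k)+k\beta .$$
For any $u=(\beta,b)\in\mathbb R\times\mathbb R^N$, we therefore put
$$\alpha(u)=\frac{\sum_j b_j-k\beta}{N-k}. \tag{2}$$
We call $u$ a *profile* if $\beta\le b_j\le\alpha(u)$ for all $j$. Profiles form a convex set. The vector (1) is a profile with $\alpha(u)=\Pr(S\ge k)$.

For $p\in[0,1]^N$, let $\beta^\circ(p)$, $b^\circ(p)$, and $\alpha^\circ(p)$ denote these quantities for independent $M_j$ with means $p_j$.

**Definition 1.** A vector $p\in[0,1]^N$ is a *witness* of the profile $u=(\beta,b)$ if
$$b^\circ(p)=b\quad\text{and}\quad X:=k\big(\beta-\beta^\circ(p)\big)>0 .$$
We call $X$ its *excess*. A profile without a witness is *regular*.

For $N=2$, regularity of (1) means that $M_1$ and $M_2$ are nonpositively correlated.

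Let $H(p)$ be the Jacobian of $b^\circ$. It is symmetric, has zero diagonal, and satisfies $H_{jl}=\Pr(S-M_j-M_l=k-1)$ for $j\ne l$. Since
$$(Hp)_l=\sum_{j\ne l}\Pr(M_j=1,\ S-M_l=k)=k\Pr(S-M_l=k),$$
we have
$$k\nabla\beta^\circ(p)=H(p)\,p. \tag{3}$$
We call $y\in\mathbb R^N$ *mixed* if $\min_j y_j\le0\le\max_j y_j$.

**Lemma 1.** *For $p\in(0,1)^N$, the matrix $H(p)$ is invertible, and $y^{\mathsf T}H(p)^{-1}y\le0$ for every mixed $y$.*

*Proof:* See Appendix A.

This curvature property lets us move a witness from one profile to another. Define the linear functional
$$\Lambda_p(\beta,b)=k\beta-p^{\mathsf T}b .$$

**Lemma 2.** *Let $p$ be a witness of the profile $u=(\beta,b)$ with excess $X$.*

*(a) We have $p\in[X/N,\,1-X/N]^N$, $\beta>0$, and $\alpha(u)<1$.*

*(b) Let $u'=(\beta',b')$ be a profile such that $b'-b$ is mixed and $\Lambda_p(u'-u)\ge0$. Then $u'$ has a witness with excess at least $X+\Lambda_p(u'-u)$.*

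*Proof:* (a) By (2), $\alpha^\circ(p)-\alpha(u)=X/(N-k)$. Hence $\alpha(u)<1$, and clearly $\beta>0$. For the independent variables with means $p$,
$$p_j\ge\Pr(M_j=1,\,S=k)=\alpha^\circ(p)-b_j\ge X/(N-k),$$
$$1-p_j\ge\Pr(M_j=0,\,S=k)=b_j-\beta^\circ(p)\ge X/k .$$

(b) Put $y=b'-b$. Solve $\dot p(\theta)=H(p(\theta))^{-1}y$ with $p(0)=p$ in the open cube, on a maximal subinterval of $[0,1]$. Then $b^\circ(p(\theta))=b+\theta y$. Let
$$X(\theta)=k\big[\beta+\theta(\beta'-\beta)-\beta^\circ(p(\theta))\big].$$
By (3) and Lemma 1,
$$\dot X(\theta)=\Lambda_{p(\theta)}(u'-u),\qquad \ddot X(\theta)=-y^{\mathsf T}H(p(\theta))^{-1}y\ge0 .$$
Thus $X(\theta)\ge X+\theta\Lambda_p(u'-u)\ge X$, and $p(\theta)$ is a witness of the profile $u+\theta(u'-u)$. By (a), it stays in a fixed compact subset of the open cube. The solution therefore extends to $\theta=1$. ∎

Regularity gives a binomial comparison even when the $M_j$ are not exchangeable. This is what allows us to include ISI.

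**Lemma 3.** *Let $u=(\beta,b)$ be a regular profile, let $\bar b=N^{-1}\sum_jb_j$, and suppose $G_{N-1,k}(q)=\bar b$. Then*
$$\beta\le G_{N,k+1}(q)\quad\text{and}\quad\alpha(u)\ge G_{N,k}(q).$$

*Proof:* The vector $\bar u=(\beta,\bar b\mathbf 1)$ is a profile. If $\beta>G_{N,k+1}(q)$, then $q\mathbf 1$ is a witness of $\bar u$. The entries of $b-\bar b\mathbf 1$ sum to zero, so this vector is mixed and $\Lambda_{q\mathbf 1}(u-\bar u)=0$. Lemma 2(b) then gives a witness of $u$, a contradiction. The second inequality follows from the first and
$$(N-k)\alpha(u)+k\beta=N\bar b=(N-k)G_{N,k}(q)+kG_{N,k+1}(q).\qquad∎$$

### B. Competition and a Maximum Principle

Consider a chain channel. Fix $\nu\in\{1,\dots,L+1\}$ and let $M_j=\mathbb 1\{\eta_j(t)\ge\nu\}$. For $\nu=L+1$, the sum $S$ is the received signal. For $\nu=1$, it is the number of surviving molecules.

Call $(s,\eta)\in[0,t]\times\{0,\dots,L+1\}^N$ *admissible* if $\eta_j\le L$ whenever $s<T_j$. The admissible pairs form a compact set. Let $u(s,\eta)=(\beta(s,\eta),b(s,\eta))$ be the profile (1) for the system started from $\eta$ at time $s$.

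**Lemma 4.** *Let $(s,\eta)$ and $(s,\eta')$ be admissible and differ only in coordinate $j$, with $\eta_j<\eta'_j$. Then*
$$b_j(s,\eta')\le b_j(s,\eta),\qquad b_l(s,\eta')\ge b_l(s,\eta)\quad\text{for } l\ne j .$$

*Proof:* See Appendix B.

In words, advancing a molecule towards the receiver lowers the count that omits it and raises the other leave-one-out counts. In particular, every jump of the system changes $b$ by a mixed vector.

**Proposition 1.** *In a chain channel, $u(s,\eta)$ is regular for every admissible $(s,\eta)$.*

*Proof:* At $s=t$, the $M_j$ are deterministic, so $\beta>0$ implies $\alpha=1$. By Lemma 2(a), $u(t,\eta)$ is regular.

Suppose that some $u(s_0,\eta_0)$ has a witness with excess $X_0$. Choose $\epsilon>0$ with $\epsilon t<X_0$, and maximize
$$F(s,\eta,p)=k\big[\beta(s,\eta)-\beta^\circ(p)\big]+\epsilon s$$
over admissible $(s,\eta)$ and $p\in[0,1]^N$ with $b^\circ(p)=b(s,\eta)$. Since $u$ is continuous in $s$, this set is compact. At a maximizer $(s,\eta,p)$, the first term is at least $X_0-\epsilon t>0$. Hence $p$ is a witness of $u(s,\eta)$, and $s<t$.

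Let $R_s(\eta,\eta')$ denote the jump rates of the system. If $R_s(\eta,\eta')>0$, then $b(s,\eta')-b(s,\eta)$ is mixed by Lemma 4. It follows that
$$\Lambda_p\big(u(s,\eta')-u(s,\eta)\big)\le0,$$
because otherwise Lemma 2(b) would give a larger value of $F$ at $(s,\eta')$. The backward Kolmogorov equation for the right derivative reads
$$\partial_s^+u(s,\eta)=-\sum_{\eta'}R_s(\eta,\eta')\big[u(s,\eta')-u(s,\eta)\big].$$
Therefore $\Lambda_p(\partial_s^+u(s,\eta))\ge0$.

By Lemmas 1 and 2(a), $b^\circ$ has a smooth local inverse near $p$. For small $\delta\ge0$, it gives $p_\delta\in(0,1)^N$ with $p_0=p$ and $b^\circ(p_\delta)=b(s+\delta,\eta)$. By (3), the right derivative of $F(s+\delta,\eta,p_\delta)$ at $\delta=0$ is
$$\Lambda_p\big(\partial_s^+u(s,\eta)\big)+\epsilon>0 .$$
This contradicts maximality. ∎

## IV. Statistical Signal Model

### A. The Attainable Distributions

For a random variable $S$ on $\{0,\dots,N\}$, define its *binomial parameters* $q_1,\dots,q_N\in[0,1]$ by
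$$\Pr(S\ge k)=G_{N,k}(q_k). \tag{4}$$
Thus $q_k$ is the binding probability with which independent molecules would reach level $k$ equally often.

**Theorem 1.** *(a) In the Brownian cleft and in every chain channel, the binomial parameters of $I(t)$ satisfy*
$$q_1\ge q_2\ge\dots\ge q_N. \tag{5}$$
*The same holds for the number of molecules not degraded by time $t$.*

*(b) Conversely, let $q_1,\dots,q_N\in[0,1]$ satisfy (5), with $q_k=0$ for $k>C^*$. Then (4) defines a distribution that is a limit of distributions of $I(t)$ in chain channels with $N$ molecules and $C^*$ receptors.*

*Proof:* Consider a chain channel and $1\le k<N$. The profile (1) is regular by Proposition 1. With $q$ as in Lemma 3, we obtain $q_{k+1}\le q\le q_k$. Appendix C transfers this result to the Brownian cleft. Part (b) is proved in Appendix D. ∎

**Remark 1.** The difference $\Pr(I\ge k)-\Pr(Y_q\ge k)$ has the sign of $q_k-q$. Hence (5) says that, for every $q$, this difference changes sign at most once, from positive to negative.

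**Remark 2.** One tail probability bounds all tail probabilities further out:
$$\Pr(I\ge l)\le G_{N,l}(q_k)\ \text{ for } l\ge k,\qquad \Pr(I<l)\le1-G_{N,l}(q_k)\ \text{ for } l\le k .$$
A confidence bound at a moderate threshold thus gives one for errors that are too rare to simulate.

### B. Worst-Case Noise

The function $q\mapsto\mathrm E\min(Y_q,C^*)$ increases strictly from $0$ to $\min(N,C^*)$. Hence $N$, $C^*$, and $i$ determine the distribution of a *clipped binomial variable*
$$Z=\min(Y_q,C^*),\qquad \mathrm E\,Z=i. \tag{6}$$

**Theorem 2.** *(a) In the Brownian cleft and in every chain channel, every convex function $\varphi$ satisfies*
$$\mathrm E\,\varphi(I)\le\mathrm E\,\varphi(Z)\le\mathrm E\,\varphi(Y_{i/N}). \tag{7}$$

*(b) Fix $N$, $C^*$, $D$, $a$, and $0<i<\min(N,C^*)$. Consider the Brownian cleft with a single release and $\kappa_e=0$, and let $\kappa_a\to\infty$ and $\kappa_d\to0$. Then the observation times can be chosen such that eventually $\mathrm E\,I=i$, and $I$ converges to $Z$ in distribution.*

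*Proof:* See Appendix E.

**Remark 3.** The first bound in (7) is therefore the best possible in terms of $N$, $C^*$, and $i$, simultaneously for all convex $\varphi$. The second confirms the intuition of [1] for the model of independent molecules. In particular,
$$\operatorname{Var}I\le\operatorname{Var}Z\le i(1-i/N),$$
and every Chernoff bound computed from $Z$ or from $\mathcal B(N,i/N)$ is valid.

**Corollary 1.** *Consider the Brownian cleft or a chain channel, and let $1\le k\le m:=\min(N,C^*)$. If $i<k$, then*
$$\Pr(I\ge k)\le G_{N,k}(q^+),\qquad\text{where }\ \sum_{l=1}^{k}G_{N,l}(q^+)=i .$$
*If $i>k-1$, then*
$$\Pr(I<k)\le1-G_{N,k}(q^-),\qquad\text{where }\ k-1+\sum_{l=k}^{m}G_{N,l}(q^-)=i .$$
*Both bounds are approached by chain channels whose means tend to $i$.*

*Proof:* We have $i=\sum_{l=1}^mG_{N,l}(q_l)$. By (5),
$$\sum_{l=1}^kG_{N,l}(q_k)\le i\le k-1+\sum_{l=k}^mG_{N,l}(q_k).$$
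This gives $q_k\le q^+$ and $q_k\ge q^-$, respectively. For sharpness, apply Theorem 1(b). In the first case, take $q_l=q^+$ for $l\le k$. In the second, take $q_l=1$ for $l<k$ and $q_l=q^-$ for $k\le l\le m$. Set all remaining parameters to zero. ∎

For a detector with threshold $k$, these are the worst-case probabilities of false alarm and missed detection, given the mean signal under the respective hypothesis.

### C. Channels of Arbitrary Shape

A **voxel channel**, in the spirit of [19], consists of a finite set of voxels. Solute molecules jump with time-invariant rates $r(x,y)$ and are degraded with arbitrary time-invariant rates $\mu(x)\ge0$. We assume detailed balance: $\pi(x)r(x,y)=\pi(y)r(y,x)$ for some positive function $\pi$. This includes diffusion in any dimension with obstacles and localized uptake.

All receptors lie in one voxel $o$, with rates $\kappa(I,s)$ and $\kappa_d(s)$ as in a chain channel. The release times and places of the $N$ molecules may now be random, independently across molecules.

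Let $P_\lambda$ be a Poisson variable with mean $\lambda$, and put $P_\infty=\infty$.

**Theorem 3.** *In a voxel channel, define $\lambda_k\in[0,\infty]$ by $\Pr(I\ge k)=\Pr(P_{\lambda_k}\ge k)$. Then $\lambda_1\ge\lambda_2\ge\cdots$. If $i<C^*$ and $\mathrm E\min(P_\lambda,C^*)=i$, then every convex function $\varphi$ satisfies*
$$\mathrm E\,\varphi(I)\le\mathrm E\,\varphi\big(\min(P_\lambda,C^*)\big).$$

*Proof:* See Appendix F.

**Remark 4.** The assumption of a single pool cannot simply be dropped. Consider three molecules and two pools with different, time-varying kinetics. First, each molecule survives degradation with probability $q$. Next, an upstream receptor captures one survivor, if there is any, and the other survivors bind downstream. Finally, the upstream molecule dissociates and is degraded.

In the limit of fast transport and reactions, $I=(Y_q-1)^+$. Then $\Pr(I\ge1)=3q^2-2q^3$ and $\Pr(I\ge2)=q^3$. As $q\to0$, we get $\lambda_1\sim3q^2$ and $\lambda_2\sim\sqrt2\,q^{3/2}$, so $\lambda_2>\lambda_1$. Likewise, $q_2>q_1$.

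## V. Comparison With Existing Models

The hypergeometric model [1, Theorem 2] is proposed for $N\gg C^*$, $i\le C^*/(1+C^*/N)$, and integer $NC^*/i$. It has mean $i$ and variance
$$\frac{i(1-i/N)(1-i/C^*)}{1-i/(NC^*)}. \tag{8}$$

This model is symmetric in $N$ and $C^*$. The true signal has the same symmetry for a single release into one compartment, with mass-action binding and no degradation. There, $I$ is a birth–death chain whose birth rate is proportional to $(N-I)(C^*-I)$. Theorem 2(a) then also applies with $N$ and $C^*$ exchanged, so $\mathcal B(C^*,i/C^*)$ is conservative. Spatial transport can break this symmetry.

**Proposition 2.** *Let $C^*\to\infty$ and $N\ge(C^*)^2$. There are Brownian clefts with a single release, and observation times, for which the above conditions on $N$, $C^*$, and $i$ eventually hold and*
$$\operatorname{Var}I\sim\frac{\pi-1}{2\pi}\,C^* .$$
*In contrast, the hypergeometric model and $\mathcal B(C^*,i/C^*)$ both have variance asymptotic to $\sqrt{C^*/(2\pi)}$. The total variation distance between the distribution of $I$ and either model tends to $1$.*

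*Proof:* By Theorem 2(b), it suffices to prove the claims for $Z$. Take $Nq\in[C^*,C^*+1]$. Then $(Y_q-C^*)/\sqrt{C^*}$ has bounded fourth moments and converges to a standard normal variable $\xi$. Hence $(Z-C^*)/\sqrt{C^*}$ converges to $\min(\xi,0)$, together with its first two moments. This gives
$$C^*-i\sim\sqrt{C^*/(2\pi)},\qquad\operatorname{Var}Z\sim\Big(\frac12-\frac1{2\pi}\Big)C^* .$$

Eventually $i\le C^*-1\le C^*/(1+C^*/N)$. The derivative of $i$ with respect to $Nq$ is $1-G_{N-1,C^*}(q)$, which tends to $1/2$ uniformly on the chosen interval. So $NC^*/i$ ranges over an interval of length asymptotic to $N/(2C^*)$, and we can make it an integer.

Both (8) and $i(1-i/C^*)$ are asymptotic to $C^*-i$. By Chebyshev's inequality, both models put mass tending to $1$ within distance $(C^*)^{1/3}$ of $i$. The mass of $Z$ there tends to $0$, because $\min(\xi,0)$ has no atom at its mean. ∎

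The variance ratio is asymptotically about $0.85\sqrt{C^*}$. At the threshold $C^*-2\sqrt{C^*}$, both models predict a vanishing miss probability, while the true value tends to $\Pr(\xi<-2)\approx0.023$. Moreover, $Z$ has mass about $1/2$ at $C^*$, and mass of order $(C^*)^{-1/2}$ at each of $C^*-1$ and $C^*-2$. The received signal is therefore not log-concave in general.

The reason is that all receptors share the randomness in the number of arriving molecules, which can correlate them positively. The example is diffusion-limited, whereas [1] assumes and simulates diffusion that is fast relative to binding. It does not contradict those simulations. It shows that the conditions on $N$, $C^*$, and $i$ alone do not justify the hypergeometric model.

## VI. Conclusion

For one-dimensional channels with one homogenized receptor pool and degradation that does not increase towards the receiver, competition forces the binomial parameters of the received signal to be nonincreasing. For chain channels, this condition describes all attainable distributions up to limits. It identifies the clipped binomial distribution as the exact worst case and gives error bounds that remain valid under ISI. A clipped Poisson bound holds for voxel channels with detailed balance and one receptor voxel.

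The results concern one observation time and use the true mean. We have not estimated the error of the mean-field equation. It also remains open whether a similar bound holds for identical, individually resolved receptors spread evenly over a membrane.

## Appendix

### A. Proof of Lemma 1

Let $\sigma_d$ be the elementary symmetric polynomial of degree $d$. We first show that, for $2\le d\le N$ and $w\in(0,\infty)^N$, its Hessian $K(w)$ has one positive and $N-1$ negative eigenvalues. This is classical, and we include the induction in the style of Alexandrov (cf. [16], [17]).

For $d=2$, the Hessian is $\mathbf 1\mathbf 1^{\mathsf T}-\mathrm{Id}$, which has this signature. Let $d\ge3$ and suppose $Kv=0$. The subscript $-j$ denotes deletion of coordinate $j$. Let $K_j$ be the Hessian of $\partial_j\sigma_d=\sigma_{d-1}(w_{-j})$ in its $N-1$ variables. Euler's identity gives
$$w_{-j}^{\mathsf T}K_jv_{-j}=(d-2)(Kv)_j=0,\qquad w_{-j}^{\mathsf T}K_jw_{-j}>0 .$$
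By the induction hypothesis, $v_{-j}^{\mathsf T}K_jv_{-j}\le0$, with equality only if $v_{-j}=0$. Euler's identity also gives
$$\sum_jw_j\,v_{-j}^{\mathsf T}K_jv_{-j}=(d-2)\,v^{\mathsf T}Kv=0 .$$
Hence $v=0$. Thus $K$ is nonsingular on the connected set $(0,\infty)^N$, and its signature is constant. At $w=\mathbf 1$, it is a positive multiple of $\mathbf 1\mathbf 1^{\mathsf T}-\mathrm{Id}$. This completes the induction.

Now take $d=k+1$ and $w_j=p_j/(1-p_j)$. Then
$$H_{jl}=\frac{\prod_m(1-p_m)}{(1-p_j)(1-p_l)}\,K_{jl}(w),$$
so $H$ has the same signature and is invertible.

Suppose $y$ is mixed and $v=H^{-1}y$ satisfies $v^{\mathsf T}Hv>0$. Then $H$ is negative definite on $\{z:z^{\mathsf T}Hv=0\}=y^\perp$. Since $y$ is mixed, $y^\perp$ contains a nonzero vector $z$ with nonnegative entries. But $z^{\mathsf T}Hz\ge0$, because $H$ has nonnegative entries. This is a contradiction. ∎

### B. Proof of Lemma 4

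Fix an index $l$. We couple an unprimed and a primed copy of the system. Let $x$ and $x'$ be the states of molecule $l$. Let $z_1\ge z_2\ge\cdots$ and $z_1'\ge z_2'\ge\cdots$ be the sorted states of the other released molecules. We maintain the relations
$$x\ge x',\qquad z_r\le z'_r\ \text{ for all } r. \tag{9}$$
We also require every unreleased molecule other than $l$ to have an unprimed state no larger than its primed state. Sorting two lists preserves componentwise order, so releases preserve (9).

Consider the pairs $(x',x)$ and $(z_r,z'_r)$, each consisting of a lower and an upper member. Put $\mu_{L+1}=0$. We couple each pair as follows and sort again after every jump.

- If the lower member is in state $0$, the upper member evolves alone.
- Otherwise, both are degraded together at the rate of the upper member. The lower member is degraded alone at the difference of the two rates, which is nonnegative.
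- Steps within $\{1,\dots,L+1\}$ are independent if the members are in different states. If they are in the same state, each step is made jointly at the smaller of the two rates. The member with the larger rate makes it alone at the difference.

Both copies have the correct law. The order in a pair can be reversed only if both members are at $L$ and the lower one binds alone.

Let $n\le n'$ be the numbers of entries equal to $L+1$ in $z$ and $z'$. The occupancies are
$$I=n+\mathbb 1\{x=L+1\},\qquad I'=n'+\mathbb 1\{x'=L+1\}.$$
If $x=x'=L$, then $I\le I'$. By A2, the lower member $x'$ never binds alone.

If $z_r=z'_r=L$ and $z_r$ can bind alone, then A2 gives $I<I'$. Since $x\ge x'$, this forces $n<n'$. After sorting, the only change in $z$ is that $z_{n+1}$ rises from $L$ to $L+1$. As $z'_{n+1}=L+1$, relation (9) is preserved.

At time $t$, relation (9) gives $S-M_l\le S'-M'_l$. For $l\ne j$, start the unprimed copy from $\eta$ and the primed copy from $\eta'$. For $l=j$, exchange the two starting states. ∎

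### C. Proof of Theorem 1(a) for the Brownian Cleft

Let $\delta=a/L$. Consider the chain channel with release in compartment $1$, hopping rates $D/\delta^2$, degradation rate $\kappa_e$, dissociation rate $\kappa_d$, and
$$\kappa(I)=(\kappa_a/\delta)(1-I/C^*)^+ .$$

This chain and the Brownian cleft can be constructed in the same way. Give each molecule a clock that runs while it is solute. Give molecule $j$ the following independent variables:

- the clock time $\tau_{j,1}$ until its first binding attempt, and the clock times $\tau_{j,n}$, $n\ge2$, between attempts;
- marks $U_{j,n}$, uniform on $\{1,\dots,C^*\}$, where attempt $n$ succeeds if $U_{j,n}$ exceeds the current occupancy;
- exponential binding durations $W_{j,n}$ with rate $\kappa_d$;
- an exponential lifetime $\zeta_j$ with rate $\kappa_e$, measured on its clock.

In the chain, attempts occur at rate $\kappa_a/\delta$ in compartment $L$. The two models differ only in the distributions of the $\tau_{j,n}$.

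Let $\psi(x)=\mathrm E_x e^{-\omega\tau}$, where $\omega>0$ and $\tau$ is the time to the next attempt. For Brownian motion, this is the standard elastic boundary problem [21]:
$$D\psi''=\omega\psi,\qquad\psi'(0)=0,\qquad D\psi'(a)=\kappa_a(1-\psi(a)).$$
With $\gamma=\sqrt{\omega/D}$, its solution is
$$\psi(x)=\frac{\kappa_a\cosh(\gamma x)}{\kappa_a\cosh(\gamma a)+D\gamma\sinh(\gamma a)} .$$
For the chain, first-step analysis gives the corresponding difference equation, with boundary conditions $\psi_L(0)=\psi_L(1)$ and $D[\psi_L(L+1)-\psi_L(L)]/\delta=\kappa_a[1-\psi_L(L)]$. Here $0$ and $L+1$ are auxiliary grid points. Define $\gamma_\delta$ by $(2/\delta)\sinh(\gamma_\delta\delta/2)=\gamma$. Then
$$\psi_L(x)=\frac{\kappa_a\cosh(\gamma_\delta(x-\frac12)\delta)}{\kappa_a\cosh(\gamma_\delta(a-\frac\delta2))+D\gamma\sinh(\gamma_\delta a)} .$$
As $L\to\infty$, we have $\psi_L(1)\to\psi(0)$ and $\psi_L(L)\to\psi(a)$. We may therefore couple the models such that every $\tau_{j,n}$ converges almost surely and all other variables coincide.

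The Brownian $\tau_{j,n}$ are positive and have no atoms, since $\Pr(\tau>s)=\mathrm E\,e^{-\kappa_a\ell(s)}$ is continuous and equals $1$ at $s=0$. They are identically distributed for $n\ge2$, so only finitely many attempts are relevant up to time $t+1$.

Every attempt, dissociation, or degradation time of molecule $j$ is the sum of three terms: $T_j$, either $\zeta_j$ or a nonempty partial sum of the $\tau_{j,n}$, and a finite sum of some of the $W_{j,n}$. Almost surely, the finite times of this form differ from $t$ and from those of all other molecules. Also, $\zeta_j$ almost surely differs from every partial sum of the $\tau_{j,n}$.

Hence, for large $L$, the events up to time $t$ occur in the same order and have the same outcomes in both models. The numbers of bound and surviving molecules thus converge in distribution. Since binomial parameters depend continuously on the distribution, (5) passes to the limit. ∎

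### D. Proof of Theorem 1(b)

By continuity, we may assume $q_1<1$. Put $q_k=0$ for $k>N$. Take $L=2$ and $t=1$, with no degradation and no dissociation. Release all molecules in compartment $1$ at time $0$. Let them move irreversibly to compartment $2$ at rate $\mathbb 1\{s<q_1\}/(1-s)$.

Before time $q_1$, the arrivals are those of $N$ independent uniform variables on $[0,1]$. Denote their order statistics by $V_1\le\dots\le V_N$. Set
$$\kappa(n,s)=\rho\,\mathbb 1\{s<q_{n+1}\},$$
which satisfies A2.

The event $I\ge k$ requires $V_k<q_k$. Conversely, during the interval $(V_k,q_k)$, the total binding rate is at least $\rho$ as long as fewer than $k$ molecules are bound. Hence, as $\rho\to\infty$,
$$\Pr(I\ge k)\to\Pr(V_k<q_k)=G_{N,k}(q_k).\qquad∎$$

### E. Proof of Theorem 2

(a) We use the classical cut criterion [20]. Let $d_k=\Pr(I\ge k)-\Pr(Z\ge k)$. It has the sign of $q_k-q$ for $k\le\min(N,C^*)$ and vanishes for larger $k$. By (5), there is $k_0\in\{1,\dots,N\}$ with $d_k\ge0$ for $k<k_0$ and $d_k\le0$ for $k>k_0$. Equality of the means gives $\sum_kd_k=0$. The increments $\Delta_k=\varphi(k)-\varphi(k-1)$ are nondecreasing, so
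$$\mathrm E\,\varphi(I)-\mathrm E\,\varphi(Z)=\sum_kd_k(\Delta_k-\Delta_{k_0})\le0 .$$
The binomial parameters of $Z$ are also nonincreasing. The same argument therefore compares $Z$ with $Y_{i/N}$.

(b) Use the construction of Appendix C, with all molecules released at time $0$. Let
$$F_\kappa(t)=1-\mathrm E_0\,e^{-\kappa\ell(t)},$$
where $\ell$ is the local time of a freely diffusing molecule. The number $Y''$ of molecules whose first attempt has clock time at most $t$ is $\mathcal B(N,F_{\kappa_a}(t))$. By Poisson thinning, the number $Y'$ with an attempt of mark $C^*$ by clock time $t$ is $\mathcal B(N,F_{\kappa_a/C^*}(t))$.

An attempt of mark $C^*$ fails only if the pool is full. So, unless a dissociation occurs by time $t$,
$$\min(Y',C^*)\le I(t)\le\min(Y'',C^*).$$
The probability of such a dissociation is at most $C^*\kappa_dt$.

As $\kappa\to\infty$, $F_\kappa(t)$ increases to $F_\infty(t)=\Pr(\ell(t)>0)$. This is the distribution function of the hitting time of $a$. It is continuous and increases strictly from $0$ to $1$, and the convergence is locally uniform by Dini's theorem. Thus, along any observation times converging to $t$, the signal converges in distribution to $\min(Y_{F_\infty(t)},C^*)$.

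Choose $t^*$ with $F_\infty(t^*)=q$, where $q$ is given by (6). For every small $\epsilon>0$, the mean signal is eventually below $i$ at $t^*-\epsilon$ and above $i$ at $t^*+\epsilon$. The mean is continuous in time, since no binding or dissociation occurs at a fixed time with positive probability. It therefore equals $i$ at observation times converging to $t^*$. ∎

### F. Proof of Theorem 3

*Step 1: Reduction to a chain.* The signal depends on the free motion of molecule $j$ only through two independent objects. One is its first arrival time $T_j\in[0,\infty]$ at $o$. The other is the subsequent indicator process of being at $o$, on the clock that stops during binding.

Let $Q$ be the generator of the free motion, including degradation, and let $g(s)=(e^{sQ})_{oo}$. The probability that the indicator equals $1$ at times $s_1<\dots<s_n$ is $\prod_r g(s_r-s_{r-1})$, where $s_0=0$. Hence $g$ determines the law of the indicator process. We construct a chain with the same $g$, using the classical correspondence between spectral measures and birth–death chains (cf. [22]).

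By detailed balance,
$$A=-\operatorname{diag}(\pi)^{1/2}\,Q\,\operatorname{diag}(\pi)^{-1/2}$$
is symmetric and positive semidefinite, and $g(s)=(e^{-sA})_{oo}$. Apply the Gram–Schmidt process to $\mathbf e_o,A\mathbf e_o,A^2\mathbf e_o,\dots$, and number the resulting $L$ vectors backwards. With suitable signs, $A$ acts on their span as a positive semidefinite tridiagonal matrix $J$ whose entries next to the diagonal are strictly negative. Moreover, $g(s)=(e^{-sJ})_{LL}$.

All entries of $e^{-sJ}$ are positive for $s>0$. If $J$ is invertible, put
$$h=J^{-1}\mathbf e_1=\int_0^\infty e^{-sJ}\mathbf e_1\,\mathrm ds .$$
Otherwise, let $h$ be the Perron–Frobenius null vector of $J$. In both cases, $h$ is positive. The matrix $-\operatorname{diag}(h)^{-1}J\operatorname{diag}(h)$ then generates a nearest-neighbor chain with degradation at most in compartment $1$, and its return function at $L$ is $g$.

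It thus suffices to treat a chain channel with independent random release times $T=(T_1,\dots,T_N)$ in compartment $L$.

*Step 2: Removing one molecule.* Fix $k\ge1$ and $n>\max(N,k)$. Add $n-N$ dummy molecules in state $0$, and apply Section III with $n$ in place of $N$ and $\nu=L+1$. Molecules with $T_j>t$ are also placed in state $0$. For fixed $T$, the profile $u(T)=(\beta,b)$ is regular by Proposition 1.

Let $\hat b_j$ be the probability of $I\ge k$ when molecule $j$ is placed in state $0$ from the outset. Lemma 4, applied to coordinate $j$ and to a dummy coordinate, gives
$$b_j\le\hat b_j\le\Pr(I\ge k\mid T)=\alpha(u(T)),$$
with equalities if $j$ is a dummy. Hence $\hat u(T)=(\beta,\hat b)$ is a profile.

The vector $b-\hat b$ is nonpositive and has a zero entry. So it is mixed, and $\Lambda_p(u-\hat u)\ge0$ for every $p\in[0,1]^n$. By Lemma 2(b), a witness of $\hat u(T)$ would give one of $u(T)$. Thus $\hat u(T)$ is regular.

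*Step 3: Averaging.* Let $\hat u_j(T_1,\dots,T_j)$ be obtained from $\hat u$ by integrating out $T_{j+1},\dots,T_N$. These are profiles by convexity. We show by backward induction that they are regular for all values of their arguments.

Suppose $p$ is a witness of $\hat u_{j-1}(T_1,\dots,T_{j-1})$. The quantity $\Lambda_p(\hat u_j-\hat u_{j-1})$ has mean zero over $T_j$, so it is nonnegative for some value of $T_j$. Since $\hat b_j$ does not depend on $T_j$, the $b$-part of this difference has a zero entry and is mixed. Lemma 2(b) gives a witness of $\hat u_j$, a contradiction.

Therefore $\hat u_0$ is regular. It has $\beta=\Pr(I\ge k+1)$ and $0\le\bar b\le\Pr(I\ge k)$.

If $\lambda_k=\infty$, there is nothing to prove. Otherwise, fix a finite $\lambda>\lambda_k$. For large $n$, we have $G_{n-1,k}(\lambda/n)>\Pr(I\ge k)\ge\bar b$. Lemma 3 then yields
$$\Pr(I\ge k+1)\le G_{n,k+1}(\lambda/n)\longrightarrow\Pr(P_\lambda\ge k+1).$$
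Letting $\lambda\downarrow\lambda_k$ gives $\lambda_{k+1}\le\lambda_k$. The bound for convex functions follows from the cut criterion, exactly as in Appendix E. ∎
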